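# Regularized Chance Constrained Problems: Expected Number of Stationary Points, Sharp Bounds and a Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many stationary points remain when a chance constrained problem with finitely many scenarios is replaced by its exponential regularization with parameter $t$. For a fixed objective, regularization can create arbitrarily many local minimizers. Once a Gaussian linear term is added to the objective, the expected number of stationary points admits bounds independent of the number of scenarios. The original problem admits no such bound. On a compact convex set in $\mathbb R^n$, the bound is $O(t^{n-1})$ for convex Lipschitz data with a point strictly feasible for all scenarios. The same order holds for value-at-risk minimization with weakly convex Lipschitz data. For general weakly convex data we count stationary points with bounded multipliers. For affine scenarios, a convex objective and a bounded price of risk, we obtain a bound free of the dimension. All bounds follow from a counting theorem, which also shows that the largest expected number of local minimizers of a perturbed weakly convex function is exactly a Wills functional. For linear value-at-risk problems with a regular distribution, we compute the limit of the expected counts along every discretization, and this shows that the order $t^{n-1}$ is attained. For independent samples in this setting, under smoothness and nondegeneracy conditions, the count is bounded in probability without any perturbation.

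**Keywords** Chance constrained programming · Regularization · Stationary points · Smoothed analysis · Intrinsic volumes

**Mathematics Subject Classification** 90C15 · 90C26 · 52A22

## 1 Introduction

This paper concerns chance constrained problems (CCP) [1] whose random vector takes finitely many values, called scenarios. Such problems have many local minimizers even for linear data. If $k$ equiprobable scenarios may be violated, a linear problem in general position with $n$ variables has up to $\binom{k+n-1}{n-1}$ of them [2]. Since $k$ is proportional to the number of scenarios, a finer model of the uncertainty gives a local solver more places to stop.

Several families of methods address this difficulty. Mixed-integer formulations [3] give global solutions at a high cost, while convex approximations [4, 5] are fast but conservative. Nonlinear programming methods use differences of convex functions [6, 7, 8] or a smoothed indicator function [9, 10, 11]. Adam and Branda [12] relaxed the binary variables and regularized the resulting complementarity constraints in the manner of [13]. The theory of these nonlinear methods describes limits of optimal solutions and of stationary points. To our knowledge, it gives no bound on the number of stationary points.

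Yet a reduction of this number is one of the main reasons to regularize. Adam and Branda observed that their regularization gives better solutions than the relaxation, showed it escaping from a local minimizer, and expressed the belief that it removes stationary points [12, Sect. 3]. A similar effect of smoothing is reported in [9].

We determine in which sense this belief is correct. It fails for individual problems (Example 2.2). It holds on average, in a strong form, when a Gaussian linear term of any positive variance is added to the objective and the scenarios remain arbitrary. The same perturbation does not help the original problem (Example 2.1). Our results are the following.

- For convex Lipschitz data on a compact convex set, with a point strictly feasible for all scenarios, the expected number of stationary points is $O(t^{n-1})$. The constant does not depend on the number of scenarios, their probabilities or the risk level (Theorem 4.2). Thus the regularization parameter $t$ takes over the role of $k$.
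- The same order holds for value-at-risk minimization with weakly convex Lipschitz data. For general CCP with such data we bound the number of stationary points with bounded multipliers (Theorem 4.1).
- For affine scenarios and a convex objective, the stationary points at which the multiplier of the chance constraint is bounded obey a bound that is also free of the dimension (Theorem 4.3).
- For linear value-at-risk problems with a regular distribution, the expected counts converge to an explicit integral along every discretization (Theorem 5.1). This shows that the order $t^{n-1}$ and the leading constant in Theorem 4.3 are sharp. For independent samples, under additional smoothness and nondegeneracy conditions, the count is bounded in probability without perturbation (Theorem 5.2).

The upper bounds rest on a result that is not specific to CCP. The expected number of local minimizers of a perturbed difference $C-D$ of convex functions on a compact set is at most the Wills functional of the scaled set of subgradients of $D$, whatever $C$ is. For weakly convex functions this is the exact supremum (Corollary 3.1).

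The perturbation model comes from smoothed analysis [14, 15]. It is known that generic linear perturbations of semialgebraic problems have finitely many critical points [16], and that differences of convex functions admit curvature measures [17]. Our proof combines Minty's parametrization [18] with the area formula, which is used as in the Kac–Rice method [19]. The description of the Wills functional as the integral of a supremum of Gaussian densities appears in universal coding [20]. The Gaussian width of a set of gradients was used as a measure of complexity in [21].

Section 2 introduces the problems and derives a global inequality valid at stationary points. Section 3 proves the counting theorem, and Sect. 4 applies it to the regularized problem. Section 5 treats the limit of many scenarios. Two technical lemmas are deferred to the Appendix.

## 2 Problem Reformulations and Stationary Points

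We consider the problem

$$
\underset{x\in X}{\text{minimize}}\ \ f(x)+c^\top x\qquad\text{subject to}\quad \sum_{i:\,g_i(x)>0}p_i\le\varepsilon. \tag{1}
$$

The set $X\subset\mathbb R^n$ is closed and convex, the functions $f,g_1,\dots,g_S$ are continuously differentiable, the positive numbers $p_i$ sum to one, and $0<\varepsilon<1$. Unless stated otherwise, $c$ has the distribution $N(0,\sigma^2I)$ with density $\varphi_\sigma$, and all other data are fixed. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball and $s^+=\max\{s,0\}$.

The exponential regularization of [12] with parameter $t>0$ is

$$
\begin{aligned}
&\underset{x\in X,\ y}{\text{minimize}}&& f(x)+c^\top x\\
&\text{subject to}&& p^\top y\ge 1-\varepsilon,\quad 0\le y_i\le1,\quad y_i\le e^{-tg_i(x)},\quad i=1,\dots,S.
\end{aligned}\tag{2}
$$

Eliminating $y$ leaves the single constraint

$$
F(x):=\sum_{i=1}^Sp_i\,\theta(g_i(x))\le\varepsilon,\qquad \theta(s):=(1-e^{-ts})^+. \tag{3}
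$$

Feasibility and local optimality for (2) always refer to the variable $x$. A feasible $x$ is *stationary* if there are $\alpha\ge0$ and $\chi\in[0,1]^S$ such that

$$
\begin{gathered}
0\in\nabla f(x)+c+\sum_i\lambda_i\nabla g_i(x)+N_X(x),\qquad \lambda_i=\alpha t\,p_i\chi_ie^{-tg_i(x)},\\
\alpha\,(F(x)-\varepsilon)=0,\qquad \chi_i=1\ \text{ if } g_i(x)>0,\qquad \chi_i=0\ \text{ if } g_i(x)<0.
\end{gathered}\tag{4}
$$

These are the KKT conditions of (2), cf. [12, (16)–(21)]. Indeed, let $\alpha$ and $\gamma_i$ be the multipliers of the first and the last constraints in (2). Then $\alpha p_i-\gamma_i$ is normal to $[0,1]$ at $y_i$. For $\alpha=0$ this forces $\gamma_i=0$. For $\alpha>0$ it forces $y_i=\min\{1,e^{-tg_i(x)}\}$ and $\gamma_i=\alpha p_i\chi_i$. We call $\alpha$ the *price of risk*.

Value-at-risk minimization corresponds to the *quantile form*

$$
x=(u,z)\in U\times\mathbb R,\qquad g_i(x)=G_i(u)-z,\qquad \text{objective }\ f(u)+z+c^\top u. \tag{5}
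$$

Here $U\subset\mathbb R^m$ with $m=n-1$, and only $u$ is perturbed. The $z$-component of (4) gives $\sum_i\lambda_i=1$. Hence $\alpha>0$ and $z=q(u)$, where $q(u)$ is the unique solution of $F(u,z)=\varepsilon$. We therefore identify a stationary point with $u$.

In the quantile form, every local minimizer is stationary. Otherwise the Fritz John conditions would give $\sum_i\lambda_i=0$ with $\alpha>0$. This is impossible, because $F(x)=\varepsilon$ requires some $g_i(x)>0$.

### 2.1 A Global Inequality at Stationary Points

The following assumption allows nonconvex data.

**Assumption 2.1** The set $X$ is compact, and there are $\ell_0,\ell\ge0$ and $L>0$ such that, on $X$, the functions $f+\frac{\ell_0}2|\cdot|^2$ and $g_i+\frac\ell2|\cdot|^2$ are convex and all differences $g_i-g_j$ are $2L$-Lipschitz. In the quantile form we require this of $U$, $f$ and $G_i$.

For a differentiable convex function $D$, put $B_D(x',x):=D(x')-D(x)-\nabla D(x)^\top(x'-x)$.

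**Lemma 2.1** *If $x$ is stationary and $x'$ is feasible for (2), then*

$$
\sum_i\lambda_i\,e^{-t(g_i(x')-g_i(x))}\ \ge\ \sum_i\lambda_i. \tag{6}
$$

*Proof* We may assume $\alpha>0$. We have $\theta(s)\ge\chi_i(1-e^{-ts})$ for all $s$, with equality at $s=g_i(x)$. Therefore

$$
\sum_ip_i\chi_i\big(1-e^{-tg_i(x')}\big)\le F(x')\le\varepsilon=\sum_ip_i\chi_i\big(1-e^{-tg_i(x)}\big).
$$

Multiplication by $\alpha t$ gives (6). □

**Lemma 2.2** *Let $x$ be stationary and $x'$ feasible for (2).*

*(i) If Assumption 2.1 holds and $\sum_i\lambda_i\le\Lambda$, then*

$$
f(x')+c^\top x'\ge f(x)+c^\top x-\tfrac\rho2|x'-x|^2,\qquad \rho:=\ell_0+\Lambda(\ell+tL^2). \tag{7}
$$

*In the quantile form, the objective in (5) satisfies this inequality with $\Lambda=1$ and with $|u'-u|$ in place of $|x'-x|$.*

*(ii) If $f$ is convex, all $g_i$ are affine and $\alpha\le A$, then*

$$
f(x')+c^\top x'\ge f(x)+c^\top x-B_D(x',x),\qquad D:=A\sum_ip_i\,\eta\circ g_i, \tag{8}
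$$

*where $\eta(s):=ts^+-\theta(s)$ is convex with $\eta'=t\theta$.*

*Proof* Put $d=x'-x$ and $\Delta_i=g_i(x')-g_i(x)$. By (4),

$$
(\nabla f(x)+c)^\top d\ge-\sum_i\lambda_i\nabla g_i(x)^\top d. \tag{9}
$$

(i) If $\lambda\ne0$, let $\pi_i=\lambda_i/\sum_j\lambda_j$. The numbers $\Delta_i$ lie in an interval of length $2L|d|$. Inequality (6) and Hoeffding's lemma [22] give

$$
0\le\log\sum_i\pi_ie^{-t\Delta_i}\le-t\sum_i\pi_i\Delta_i+\tfrac12t^2L^2|d|^2.
$$

Thus $\sum_i\lambda_i\Delta_i\le\frac12\Lambda tL^2|d|^2$, which is also true for $\lambda=0$. Weak convexity gives $\nabla g_i(x)^\top d\le\Delta_i+\frac\ell2|d|^2$ and $f(x')\ge f(x)+\nabla f(x)^\top d-\frac{\ell_0}2|d|^2$. Now (9) yields (7). In the quantile form, $z$ enters all functions linearly and cancels in $\Delta_i-\Delta_j$, so each quadratic term involves only $u'-u$.

(ii) We have $\lambda_i=\alpha p_i\big(t\chi_i-\eta'(g_i(x))\big)$ and $\chi_i\Delta_i\le g_i(x')^+-g_i(x)^+$. With $D_0=\sum_ip_i\,\eta\circ g_i$, this gives

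$$
\sum_i\lambda_i\Delta_i\le\alpha\big(F(x')-F(x)\big)+\alpha B_{D_0}(x',x)\le A\,B_{D_0}(x',x).
$$

Inequality (9) and the convexity of $f$ yield (8). □

*Remark 2.1* With $\Lambda=\sum_i\lambda_i$, the proof of (7) allows negative $\ell_0,\ell$ and does not use compactness. For the two discs of [12, Examples 2.1 and 3.1], we have $\ell_0=\ell=-2$ and $L=1$. Hence $\rho<0$ for $t\le2$, and every stationary point is the unique global minimizer of (2). This explains why the starting point plays no role there when the initial $t$ is small.

### 2.2 Two Examples

The first example shows that the perturbation alone does not limit the number of local minimizers.

*Example 2.1* Consider the quantile form with $f=0$ and $U=\mathbb B$. Let $a^0,\dots,a^m$ be the vertices of a simplex with the origin in its interior. Take the $S=(m+1)(k+1)$ equiprobable scenarios

$$
G_{j,l}(u)=(a^j)^\top u-l\delta,\qquad 0\le j\le m,\quad 0\le l\le k,
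$$

and let $\varepsilon=k/S$. For nonnegative integers $k_0,\dots,k_m$ with sum $k$, the equations $G_{j,k_j}(u)=z$ have a unique solution. It is interior to $U\times\mathbb R$ for small $\delta>0$.

Exactly $k$ scenarios are violated at this solution, so nearby feasible points of (1) satisfy all $m+1$ active inequalities. The solution is therefore a strict local minimizer whenever $-c$ is interior to the simplex. With a probability independent of $k$, problem (1) has at least $\binom{k+m}m$ local minimizers.

The second example shows that regularization alone does not limit this number either.

*Example 2.2* Consider the quantile form with $c=0$, $U=[1,2]$, $\varepsilon=\frac12$ and two equiprobable scenarios $G_1(u)=u$, $G_2(u)=-u$. The chance constraint reads $z\ge-u$, while $q(u)=-\frac1t\log(2\cosh tu)$. For a positive integer $N$, let

$$
f(u)=\tfrac1t\log(2\cosh tu)+\delta\cos(2\pi Nu).
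$$

For small $\delta>0$ this function is strictly convex on $U$, so (1) is a convex problem with exactly one stationary point. Problem (2) minimizes $\delta\cos(2\pi Nu)$ over $U$ and has $N$ local minimizers.

## 3 A Counting Theorem

For a nonempty bounded set $T\subset\mathbb R^n$ and a standard Gaussian vector $\xi$, define

$$
W(T):=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(y,T)^2/2}\,dy,\qquad w(T):=\mathbb E\sup_{a\in T}\xi^\top a.
$$

Up to scaling, $W$ is the Wills functional, and $w$ is the Gaussian width. The functional $W$ is monotone under inclusion and continuous in the Hausdorff distance. It equals $(1+h/\sqrt{2\pi})^n$ for a cube of side $h$, and

$$
\int\sup_{a\in T}\varphi_\sigma(y-a)\,dy=W(T/\sigma). \tag{10}
$$

Let $V_j$ denote the intrinsic volumes. For compact convex $T$, Hadwiger's formula [23] states that $W(T)=\sum_{j=0}^n(2\pi)^{-j/2}V_j(T)$. McMullen's inequality [24] states that $V_j\le V_1^j/j!$. Since $V_1=\sqrt{2\pi}\,w$, we obtain

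$$
W(T)\le\sum_{j=0}^n\frac{w(T)^j}{j!}\le e^{w(T)}. \tag{11}
$$

Let $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with domain $K$. Let $D:\mathbb R^n\to\mathbb R$ be convex with a locally Lipschitz gradient. We call $x\in K$ a *$D$-minimizer* for $c$ if

$$
\Phi(x')+c^\top x'\ge\Phi(x)+c^\top x-B_D(x',x)\qquad\text{for all }x'. \tag{12}
$$

Let $N(c)$ be the number of $D$-minimizers, and let $N_{\min}(c)$ be the number of those that are local minimizers of $\Phi+c^\top(\cdot)$. Here and below, the counted pairs $(x,c)$ form $\sigma$-compact sets, so the counts are measurable.

**Lemma 3.1** *Let $K$ be bounded and $D$ strongly convex. For every even lower semicontinuous $\varphi\ge0$,*

$$
\int N(c)\,\varphi(c)\,dc\le\int\sup_{x\in K}\varphi\big(y-s\nabla D(x)\big)\,dy \tag{13}
$$

*holds with $s=2$. With $N_{\min}$ in place of $N$, it holds for every $s>1$.*

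*Proof* Write $v=-c$, and let $\Gamma$ be the set of counted pairs $(x,v)$. Adding two instances of (12) gives

$$
(v-v')^\top(x-x')\ge-\big(\nabla D(x)-\nabla D(x')\big)^\top(x-x')\qquad\text{on }\Gamma. \tag{14}
$$

In the case of $N_{\min}$, we cover $\Gamma$ by countably many pieces $\Gamma_B$, indexed by closed balls $B$ with rational center and radius. The piece $\Gamma_B$ consists of the pairs in $\Gamma$ for which $x$ is interior to $B$ and minimizes $\Phi-v^\top(\cdot)$ over $B$. On each piece,

$$
(v-v')^\top(x-x')\ge0. \tag{15}
$$

Put $y=v+s\nabla D(x)$, and let $\mu>0$ be the modulus of strong convexity of $D$. By (14),

$$
(y-y')^\top(x-x')\ge(s-1)\mu\,|x-x'|^2.
$$

Hence $(x,v)\mapsto y$ is a bijection of $\Gamma$ onto a $\sigma$-compact set $Y$, and $x$ is a Lipschitz function of $y$. Extend $x(\cdot)$ to a bounded Lipschitz map on $\mathbb R^n$, and set $v(y)=y-s\nabla D(x(y))$.

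At almost every $y\in Y$, both maps are differentiable and $y$ is a density point of $Y$. In the case of $N_{\min}$, almost every $y\in Y$ also belongs to, and is a density point of, the image of some $\Gamma_B$. Fix such a $y$, and let $M$ and $J$ be the derivatives of $x(\cdot)$ and $v(\cdot)$ there. By Lemma A.1, we have $J=I-sQM$ for a symmetric positive definite matrix $Q$.

At a density point, every direction $h$ is a limit of directions pointing into the set. Therefore (14) gives $(Jh)^\top Mh\ge-(Mh)^\top QMh$ for all $h$. In the case of $N_{\min}$, (15) gives $(Jh)^\top Mh\ge0$.

Consider the norm $\|h\|^2=h^\top Q^{-1}h$. From $h=Jh+sQMh$ we get

$$
\|h\|^2=\|Jh\|^2+2s\,(Jh)^\top Mh+s^2(Mh)^\top QMh\ \ge\ \|Jh\|^2
$$

in both cases. Thus $|\det J|\le1$. By the area formula [25, Sect. 3.3], the left-hand side of (13) equals

$$
\int_Y\varphi(v(y))\,|\det J(y)|\,dy\le\int_Y\varphi\big(y-s\nabla D(x(y))\big)\,dy.
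$$

Since $x(y)\in K$ for $y\in Y$, the lemma follows. □

**Theorem 3.1** *If $\nabla D(K)$ is bounded, then*

$$
\mathbb E\,N_{\min}(c)\le W\big(\nabla D(K)/\sigma\big),\qquad \mathbb E\,N(c)\le W\big(2\nabla D(K)/\sigma\big).
$$

*Proof* First let $K$ be bounded. A $D$-minimizer remains one when $\frac\mu2|\cdot|^2$ is added to $D$. Apply Lemma 3.1 with $\varphi=\varphi_\sigma$ and use (10). Then let $\mu\downarrow0$ and, for $N_{\min}$, let $s\downarrow1$. For unbounded $K$, restrict $\Phi$ to increasing closed balls and use monotone convergence. □

**Corollary 3.1** *Let $X\subset\mathbb R^n$ be nonempty, compact and convex.*

*(i) Let $C$ be a proper lower semicontinuous convex function with domain in $X$, and let $D:\mathbb R^n\to\mathbb R$ be any convex function. Then the expected number of local minimizers of $C-D+c^\top(\cdot)$ is at most $W(\partial D(X)/\sigma)$.*

*(ii) For $D=\frac\rho2|\cdot|^2$ with $\rho>0$, the supremum of this expectation over all such $C$ equals*

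$$
W(\rho X/\sigma)=\sum_{j=0}^nV_j(X)\Big(\frac{\rho}{\sigma\sqrt{2\pi}}\Big)^j.
$$

*Proof* (i) Put $\Phi=C-D$. If $D$ is smooth, a local minimizer satisfies $\nabla D(x)-c\in\partial C(x)$. This is (12), so Theorem 3.1 applies.

In general, let $D_r$ be the mollification of $D$ at scale $r$. The minimum of $\Phi+c^\top(\cdot)$ over a closed ball meeting the domain is a finite concave function of $c$. The minimizer is unique wherever this function is differentiable. Considering all rational balls, we see that almost surely every local minimizer is strict.

Each strict local minimizer is a limit of local minimizers of $C-D_r+c^\top(\cdot)$, because $D_r\to D$ uniformly on $X$. Since $\partial D$ is upper semicontinuous with convex values, $\nabla D_r(X)\subset\partial D(X)+o(1)\mathbb B$. Fatou's lemma completes the proof.

(ii) For a finite set $E\subset X$, let $C$ be the largest convex function that agrees with $D$ on $E$. For $e\in E$, the set $\partial C(e)$ is the Voronoi cell of $\rho e$ with respect to $\rho E$. If $\rho e-c$ is interior to this cell, then $e$ is a strict local minimizer. By (10), the probabilities of these events sum to $W(\rho E/\sigma)$. Now let $E$ tend to $X$ in the Hausdorff distance. □

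## 4 Upper Bounds for the Regularized Problem

Lemma 2.2 says that stationary points of (2) are $D$-minimizers for a function $D$ whose size does not grow with $S$. We begin with possibly nonconvex data.

**Theorem 4.1** *Let Assumption 2.1 hold, let $\rho$ be given by (7), and put $\kappa=\rho\,w(X)/\sigma$. Let $N$ be the number of stationary points of (2) that admit multipliers with $\sum_i\lambda_i\le\Lambda$. Let $N_{\min}$ be the number of local minimizers among them. Then*

$$
\mathbb E\,N_{\min}\le W\Big(\frac{\rho X}\sigma\Big)\le\sum_{j=0}^n\frac{\kappa^j}{j!},\qquad
\mathbb E\,N\le W\Big(\frac{2\rho X}\sigma\Big)\le\sum_{j=0}^n\frac{(2\kappa)^j}{j!}.
$$

*In the quantile form, these bounds hold for all local minimizers and all stationary points, with $\Lambda=1$ and with $U,m$ in place of $X,n$.*

*Proof* We may assume that (2) is feasible. Let $\Phi$ equal $f$ on the feasible set and $+\infty$ elsewhere. In the quantile form, let $\Phi$ equal $f+q$ on $U$ and $+\infty$ elsewhere. By Lemma 2.2(i), the counted points are $D$-minimizers for $D=\frac\rho2|\cdot|^2$. Apply Theorem 3.1 and (11). □

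*Remark 4.1* Lemma 2.1 uses only that $\theta(s)$ is a convex nonincreasing function of $e^{-ts}$. Theorem 4.1 therefore also holds for the logistic function $1/(1+e^{-ts})$, with the corresponding KKT multipliers. Additional $\ell$-weakly convex constraints $h_j\le0$ can be included too. If their multipliers sum to at most $\Lambda'$, they add $\ell\Lambda'$ to $\rho$.

For convex data, a Slater point removes the restriction on the multipliers and lowers the exponent to $n-1$.

**Theorem 4.2** *Let $f$ and all $g_i$ be convex, and let $X$ have diameter at most $R$. Suppose that some $x_0\in X$ satisfies $g_i(x_0)\le-\mu<0$ for all $i$, and that $f$ and all $g_i$ are $L$-Lipschitz on $x_0+2R\mathbb B$. Then the expected number of all stationary points of (2) is at most*

$$
C\,(1+t)^{n-1},
$$

*where $C$ depends only on $n,L,R,\mu$ and $\sigma$.*

*Proof* We may assume $x_0=0$. A stationary point with $F(x)<\varepsilon$ minimizes the convex function $f+c^\top(\cdot)$ over $X$, and this minimizer is almost surely unique. It remains to bound the number $N_K(c)$ of stationary points in $K=\{x\in X:F(x)=\varepsilon\}$. All constants below depend only on the parameters in the statement.

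We first show that

$$
\operatorname{vol}(K+h\mathbb B)\le C_1(h+h^n)\qquad\text{for all }h>0. \tag{16}
$$

Since $K\subset R\mathbb B$, it suffices to treat $h\le\min\{R,\mu/(2L)\}$. Put $\beta=2Lh/\mu\le1$. For $x\in K$ and $|x'-x|\le h$, convexity gives

$$
g_i\Big(\frac{x'}{1+\beta}\Big)\le\frac{g_i(x')-\beta\mu}{1+\beta}\le\frac{g_i(x)}{1+\beta},
$$

$$
g_i\big((1+\beta)x'\big)\ge(1+\beta)g_i(x')+\beta\mu\ge(1+\beta)g_i(x).
$$

Some $g_i(x)$ is positive, so $F(x'/(1+\beta))\le\varepsilon<F((1+\beta)x')$.

Each $g_i^+$, and hence $F$, is nondecreasing along rays from the origin. It follows that the norms of two points of $K+h\mathbb B$ on one ray differ by a factor of at most $(1+\beta)^2$. The intersection with any ray therefore has length at most $6\beta R$. Integration in polar coordinates proves (16).

Next we bound the multipliers. If $\lambda_i>0$, then $g_i(x)\ge0$, so $\nabla g_i(x)^\top x\ge\mu$. Testing (4) with the direction $-x$ gives $\mu\sum_i\lambda_i\le(L+|c|)R$. Thus, for $|c|<j$, inequality (7) holds with $\rho_j=tL^2(L+j)R/\mu$.

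Apply Lemma 3.1 to $f$ restricted to $K$, with $D=\frac{\rho_j}2|\cdot|^2$ and with $\varphi$ the indicator of $\{|c|<j\}$. Together with (16), it gives

$$
\int_{|c|<j}N_K(c)\,dc\le\operatorname{vol}(2\rho_jK+j\mathbb B)\le C_2\big(j\rho_j^{\,n-1}+j^n\big).
$$

On the shell $j-1\le|c|<j$ we have $\varphi_\sigma\le C_3e^{-(j-1)^2/(2\sigma^2)}$. Summation over $j\ge1$ finishes the proof. □

For affine scenarios there is a bound that involves neither the dimension nor the set $X$.

**Theorem 4.3** *Let $f$ be convex and $g_i(x)=a_i^\top x+b_i$, or $G_i(u)=a_i^\top u+b_i$ in the quantile form. For $A>0$, put*

$$
Z=\Big\{\sum_ip_i\vartheta_ia_i:\ \vartheta\in[0,1]^S,\ p^\top\vartheta\le\varepsilon\Big\},\qquad \kappa=\frac{At}{\sigma\sqrt{2\pi}}\sum_ip_i|a_i|.
$$

*Let $N$ be the number of stationary points of (2) that admit a price of risk $\alpha\le A$. Let $N_{\min}$ be the number of local minimizers among them. Then*

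$$
\mathbb E\,N_{\min}\le W(AtZ/\sigma)\le e^{\kappa},\qquad \mathbb E\,N\le W(2AtZ/\sigma)\le e^{2\kappa}.
$$

*Proof* Take $\Phi$ as in the proof of Theorem 4.1 and $D$ as in (8). The gradient

$$
\nabla D(x)=At\sum_ip_i\,\theta(g_i(x))\,a_i
$$

is Lipschitz, and it belongs to $AtZ$ at feasible points. Moreover, $w(Z)\le\sum_ip_i\,\mathbb E(\xi^\top a_i)^+=\sum_ip_i|a_i|/\sqrt{2\pi}$. The bounds follow from Lemma 2.2(ii), Theorem 3.1 and (11).

In the quantile form we have $\partial_zD=-AtF$. Hence the minimum in

$$
\tilde D(u):=\min_z\{D(u,z)+At\varepsilon z\}
$$

is attained at $z=q(u)$. The function $\tilde D$ is convex with gradient $\nabla_uD(u,q(u))\in AtZ$. This gradient is Lipschitz because $q$ is. For two points on the graph of $q$, we have $B_D(x',x)=B_{\tilde D}(u',u)$. The same argument therefore applies with $\tilde D$. □

## 5 Limit of Many Scenarios

We now consider the quantile form with $f=0$ and $G_i(u)=a_i^\top u+b_i$. A linear $f$ can be absorbed into the vectors $a_i$. The set $U$ is compact and convex with nonempty interior, and we count the stationary points in its interior. The scenarios approximate a random vector $(a,b)$ with distribution $P$.

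**Assumption 5.1** We have $|a|\le L$, and the covariance matrix of $a$ is positive definite. The conditional density $r(b\mid a)$ is positive, bounded and continuous on $\{|a|\le L\}\times\mathbb R$.

Put $H_a(s)=\int\theta(s+b)\,r(b\mid a)\,db$. Then

$$
H_a'(s)=\int_0^\infty te^{-tg}\,r(g-s\mid a)\,dg>0,\qquad H_a''(s)=t\big(r(-s\mid a)-H_a'(s)\big). \tag{17}
$$

In this section, $q$ denotes the regularized quantile of $P$, defined by $\mathbb E\,H_a(a^\top u-q(u))=\varepsilon$. It is twice continuously differentiable. Let $\pi_u$ be the distribution of $a$ reweighted in proportion to $H_a'(a^\top u-q(u))$. Its mean is $\nabla q(u)$, and its covariance matrix $\Sigma(u)$ is positive definite.

### 5.1 The Limit Law and Sharpness

Let $P_S$ be finitely supported distributions, with $|a_i|\le L$, that converge weakly to $P$. Let $q_S$ be their regularized quantiles.

At the point $(u,q_S(u))$, consider all probability vectors $\lambda$ with $\lambda_i\propto p_i\chi_ie^{-tg_i}$ and $\chi$ as in (4). Let $T_S(u)$ be the set of the resulting means $\sum_i\lambda_ia_i$. An interior point $u$ is stationary exactly when $-c\in T_S(u)$. The set $T_S(u)$ is compact and convex, being a linear-fractional image of a box, and $T_S$ has a closed graph.

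Let $V_S(u)$ be the subspace of those $d$ for which $v^\top d$ is constant over $v\in T_S(u)$. We call $j_S(u)=\dim V_S(u)$ the *index* of $u$. Let $N_S^j$ be the number of interior stationary points of index $j$.

**Theorem 5.1** *Let Assumption 5.1 hold and fix $t>0$. For all large $S$, the count $N_S^0$ almost surely equals the number of interior local minimizers. For every $\tau\ge0$,*

$$
\lim_{S\to\infty}\ \sum_{j=0}^m\tau^j\,\mathbb E\,N_S^j=\int_U\det\big(\nabla^2q(u)+(1+\tau)\,t\,\Sigma(u)\big)\,\varphi_\sigma(\nabla q(u))\,du. \tag{18}
$$

*In particular, $\tau=0$ counts the local minimizers and $\tau=1$ counts all stationary points.*

*Proof* Both sides of (18) involve polynomials in $\tau$ of degree at most $m$, so it suffices to treat $\tau>0$. Define measures on $\mathbb R^m$ by

$$
\nu_S(E)=\int\ \sum_{u\in E:\ v\in T_S(u)}\tau^{j_S(u)}\,dv.
$$

Fix $u_0\in\mathbb R^m$ and $0<\delta<\frac12\min\{1,\tau\}$, and put $Q=t\Sigma(u_0)$. Lemma A.2 provides an open ball $B$ around $u_0$ with the following properties for large $S$. For $u,u'\in B$ and $v\in T_S(u)$,

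$$
q_S(u')\ge q_S(u)+v^\top(u'-u)-\tfrac{1+\delta}2(u'-u)^\top Q(u'-u). \tag{19}
$$

For $d\in V_S(u)$ and all sufficiently small $|s|$,

$$
q_S(u+sd)\le q_S(u)+s\,v^\top d-\tfrac{1-\delta}2s^2d^\top Qd. \tag{20}
$$

By (19), the function $C_S(u)=q_S(u)+\frac{1+\tau}2u^\top Qu$ is strongly convex on $B$, and $T_S(u)+(1+\tau)Qu\subset\partial C_S(u)$. Equality holds here. Indeed, $\partial C_S(u)$ is the convex hull of limits of gradients [26, Theorem 25.6], and $T_S$ has convex values and a closed graph.

Extend $C_S$ by $+\infty$ outside the closure of $B$, and let $C_S^*$ be its conjugate. The map $u(y)=\nabla C_S^*(y)$ is Lipschitz. The pairs $(u,v)$ with $u\in B$ and $v\in T_S(u)$ are parametrized bijectively by $y\in\partial C_S(B)$ through

$$
u=u(y),\qquad v=y-(1+\tau)Q\,u(y).
$$

We compute the Jacobian of $y\mapsto v$ at a point where $u(\cdot)$ has a derivative $M$. This derivative is symmetric. The substitution $u\mapsto Q^{1/2}u$, $y\mapsto Q^{-1/2}y$ preserves the Jacobian, so we may take $Q=I$. Three facts determine $M$ up to an error of order $\delta$.

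- The map $u(\cdot)$ is constant on the convex set $\partial C_S(u)$, whose direction space is $V_S(u)^\perp$. Hence $M$ vanishes on $V_S(u)^\perp$.
- Strong convexity gives $M\preceq(\tau-\delta)^{-1}I$.
- For a unit vector $d\in V_S(u)$, (20) gives $C_S(u+sd)\le C_S(u)+s\,y^\top d+\frac{\tau+\delta}2s^2$. Hence $C_S^*(y+hd)\ge C_S^*(y)+h\,u^\top d+\frac{h^2}{2(\tau+\delta)}$ for small $|h|$, and so $d^\top Md\ge(\tau+\delta)^{-1}$.

With $j=j_S(u)$, the matrix $I-(1+\tau)M$ thus has $m-j$ eigenvalues equal to one. The other $j$ eigenvalues have absolute values between $\frac{1-\delta}{\tau+\delta}$ and $\frac{1+\delta}{\tau-\delta}$. Consequently, $\tau^j$ times the absolute Jacobian is $1+O(\delta)$, with a constant depending only on $m$ and $\tau$. The area formula gives

$$
\nu_S(E)=(1+O(\delta))\operatorname{vol}\big(\partial C_S(E)\big)\qquad\text{for Borel sets }E\subset B.
$$

The set function $E\mapsto\operatorname{vol}(\partial C(E))$ is the Monge–Ampère measure of a convex function $C$. It has density $\det\nabla^2C$ when $C$ is twice continuously differentiable, and it is vaguely continuous under locally uniform convergence [27, Sects. 1.1 and 1.2].

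By Lemma A.2, $q_S\to q$ locally uniformly. Hence the measures $\nu_S$ are locally bounded for large $S$, and each of their vague limit points has on $B$ the density

$$
(1+O(\delta))\det\big(\nabla^2q(u)+(1+\tau)Q\big).
$$

Since $u_0$ and $\delta$ were arbitrary, $\nu_S$ converges vaguely to the measure with density $\det(\nabla^2q+(1+\tau)t\Sigma)$.

Lemma A.2 also gives $\varphi_\sigma(v)=\varphi_\sigma(\nabla q(u))+o(1)$, uniformly in $u\in U$ and $v\in T_S(u)$. The boundary of $U$ has measure zero, so (18) follows.

For the first assertion, cover $U$ by finitely many of the balls $B$. By (20), a stationary point of positive index is not a local minimizer. There are only countably many points of index zero, because their sets $\partial C_S(u)$ are disjoint and have positive volume. Almost surely, $-c$ avoids the boundaries of the corresponding sets $T_S(u)$. If $-c$ is interior to $T_S(u)$, then (19) shows that $u$ is a strict local minimizer. □

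Let $q_\infty(u)$ be the $(1-\varepsilon)$-quantile of $a^\top u+b$. Let $\bar a(u)$ and $\bar\Sigma(u)$ be the conditional mean and covariance matrix of $a$ given $a^\top u+b=q_\infty(u)$.

**Corollary 5.1** *Under Assumption 5.1, as $t\to\infty$, the limit in (18) is asymptotic to*

$$
(1+\tau)^m\,t^m\int_U\det\bar\Sigma(u)\,\varphi_\sigma(\bar a(u))\,du, \tag{21}
$$

*and this integral is positive.*

*Proof* The distribution function of $a^\top u+b$ is continuous and strictly increasing, so $q\to q_\infty$ pointwise. The convergence is uniform on $U$, since all these functions are $L$-Lipschitz.

By (17), $H_a'(s)\to r(-s\mid a)$ and $H_a''(s)=o(t)$, uniformly on compact sets. Thus $\nabla q\to\bar a$ and $\Sigma\to\bar\Sigma\succ0$ uniformly on $U$. Implicit differentiation gives

$$
\nabla^2q=\frac{\mathbb E\big[H_a''\,(a-\nabla q)(a-\nabla q)^\top\big]}{\mathbb E\,H_a'}=o(t).
$$

Substitution into (18) gives (21). □

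The order $t^m=t^{n-1}$ of Theorem 4.1 is therefore attained for every distribution satisfying Assumption 5.1, however it is discretized. In this limit, the expected number of stationary points is $2^m$ times that of local minimizers. The next example shows that the constants are sharp as well.

*Example 5.1* Let $a$ be uniform on $\{\pm Le_1,\dots,\pm Le_m\}$. Let $b$ be independent of $a$, with an even, positive, bounded and continuous density equal to one on $[-\beta,\beta]$, where $\beta<\frac12$. Take $\varepsilon=\frac12$ and $U=[-\beta/L,\beta/L]^m$, and discretize only $b$. On $U$ we have $q_\infty=0$, $\bar a=0$ and $\bar\Sigma=L^2I/m$. Hence (21) equals

$$
\Big(\frac{(1+\tau)\,2\beta\,tL}{m\sigma\sqrt{2\pi}}\Big)^m.
$$

The price of risk is $\alpha=(t\sum_ip_i\chi_ie^{-tg_i})^{-1}$. By (22) in the Appendix, it tends to $1/\mathbb E\,H_a'$ as $S\to\infty$, and this tends to one as $t\to\infty$. Both limits are uniform on $U$, so any $A>1$ eventually covers all stationary points.

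The set $Z$ lies in a cube of side $L/m$. For $\tau\in\{0,1\}$, Theorem 4.3 therefore gives the upper bound

$$
\Big(1+\frac{(1+\tau)\,A\,tL}{m\sigma\sqrt{2\pi}}\Big)^m.
$$

The ratio of the two expressions tends to $(2\beta/A)^m$, which can be made arbitrarily close to one. Thus neither of the two Wills functional bounds in Theorem 4.3 can be improved by a constant factor, for any $m$. For $m=1$, the same is true of Theorem 4.1.

### 5.2 Independent Samples Without Perturbation

When the scenarios are sampled, their own randomness can replace the vector $c$.

**Theorem 5.2** *Let Assumption 5.1 hold, fix $t>0$ and put $c=0$. Suppose that $\nabla^2q$ is nonsingular at each zero of $\nabla q$ in $U$. Suppose also that $P$ has a density $\psi$ with*

$$
\big\|\sqrt{\psi(\cdot-h,\cdot)}-\sqrt\psi\,\big\|_{L^2}\le C_0|h|\qquad\text{for all }h\in\mathbb R^m.
$$

*Let $P_S$ be the empirical distribution of $S$ independent samples, and let $N_S$ be the number of interior stationary points of (2). Then*

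$$
\lim_{M\to\infty}\ \limsup_{S\to\infty}\ \mathbb P(N_S>M)=0.
$$

*Proof* Put $g=a^\top u+b-z$. The functions $\theta(g)$, $e^{-tg}\mathbf 1_{\{g>0\}}$ and $\mathbf 1_{\{g=0\}}$ are signed mixtures of indicators of half-spaces, with bounded total weight. Half-spaces form a Vapnik–Chervonenkis class. Hence the empirical means of these functions, and of their products with coordinates of $a$, have errors $O_P(S^{-1/2})$ uniformly in $(u,z)$ [28, Sects. 2.5 and 2.6].

By (17), $\mathbb E\,H_a'$ is locally bounded away from zero and $H_a''$ is bounded. It follows first that $\sup_U|q_S-q|=O_P(S^{-1/2})$, and then that

$$
\sup\{|v-\nabla q(u)|:\ u\in U,\ v\in T_S(u)\}=O_P(S^{-1/2}).
$$

The gradient $\nabla q$ has finitely many zeros in $U$, say $J$, and they are nondegenerate. Fix $\delta>0$. There is thus a constant $R$ such that, for large $S$, the following holds with probability at least $1-\delta$. For all $|c|<\delta S^{-1/2}$, the interior stationary points of the perturbed problem lie in a union $K$ of $J$ closed balls of radius $RS^{-1/2}$.

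Let $c$ be uniform on $\{|c|<\delta S^{-1/2}\}$ and independent of the sample, and write $N_S(c)$ for the corresponding count. On the event above, apply Lemmas 2.2(i) and 3.1 to $q_S$ restricted to $K\cap U$. Conditionally on the sample, they bound the mean of $N_S(c)$ by

$$
M_0=J\big(1+2tL^2R/\delta\big)^m.
$$

By Markov's inequality, $\mathbb P(N_S(c)>M_0/\delta)\le2\delta$.

Finally, $N_S(c)$ is the unperturbed count for the shifted sample $(a_i+c,b_i)$. The squared Hellinger distance is subadditive over product measures. Hence the laws of the shifted and the original sample are within total variation distance $\sqrt S\,C_0|c|\le C_0\delta$. Therefore $\mathbb P(N_S>M_0/\delta)\le(2+C_0)\delta$ for large $S$. □

## 6 Conclusions

Exponential regularization may add local minimizers to an individual CCP. After a Gaussian perturbation of the objective, and under the assumptions of Sect. 4, it bounds the expected number of stationary points independently of the number of scenarios. For linear value-at-risk problems with a regular distribution, the limiting count is explicit and has order $t^{n-1}$. The underlying counting theorem bounds the local minimizers of any difference of convex functions on a compact set, and it is exact for the class of weakly convex functions.

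The bounds deteriorate as $\sigma\to0$, as Example 2.2 shows they must. They describe the set of stationary points, and they do not assert that a local solver reaches the global minimizer.

## Appendix

**Lemma A.1** *Let $D$ be $\mu$-strongly convex with a locally Lipschitz gradient. Suppose that $x(\cdot)$ and $\nabla D(x(\cdot))$ are differentiable at $y$, with derivatives $M$ and $E$. Then $E=QM$ for a symmetric matrix $Q\succeq\mu I$.*

*Proof* Put $\bar x=x(y)$. Since $\nabla D$ is locally Lipschitz,

$$
\nabla D(\bar x+Mh)=\nabla D(\bar x)+Eh+o(|h|).
$$

Let $D_r$ be the mollification of $D$ at scale $r^2$. Then $\nabla D_r(\bar x+Mh)=\nabla D(\bar x)+Eh+o(r)$ uniformly for $h\in[0,r]^n$. Averaging the derivative in $h$ over this cube gives $Q_rM=E+o(1)$, where $Q_r$ is the average of $\nabla^2D_r(\bar x+Mh)$. The matrices $Q_r$ are symmetric and bounded, and $Q_r\succeq\mu I$. Any limit point as $r\downarrow0$ has the required properties. □

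**Lemma A.2** *In the setting of Sect. 5.1, we have $q_S\to q$ and $T_S(u)\to\{\nabla q(u)\}$ locally uniformly. For every $u_0$ and $0<\delta<1$, there is a ball $B$ around $u_0$ on which (19) and (20) hold with $Q=t\Sigma(u_0)$ for all large $S$.*

*Proof* The function $\theta$ is bounded and continuous, and $H_a'>0$. Weak convergence therefore gives $q_S\to q$ pointwise. All these functions are $L$-Lipschitz, so the convergence is locally uniform.

Let $u_S\to u$, and evaluate the $g_i$ at $(u_S,q_S(u_S))$. The hyperplane $\{a^\top u+b=q(u)\}$ is $P$-null, and the weights $\chi_ie^{-tg_i}$ lie in $[0,1]$. By weak convergence, for every continuous function $h$ and every admissible choice of $\chi$,

$$
t\sum_ip_i\chi_ie^{-tg_i}h(a_i)\to\mathbb E\big[H_a'(a^\top u-q(u))\,h(a)\big],\qquad \sum_{i:\,g_i=0}p_i\to0. \tag{22}
$$

Thus the mean and the covariance matrix of the $a_i$ under $\lambda$ tend to $\nabla q(u)$ and $\Sigma(u)$. The limits are continuous in $u$ and the sequence $u_S$ was arbitrary, so all these convergences are locally uniform.

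Let $v=\sum_i\lambda_ia_i\in T_S(u)$ and $d=u'-u$. The point $u$ is stationary for $c=-v$ on $\mathbb R^m$, so Lemma 2.1 gives

$$
q_S(u')-q_S(u)\ge-\frac1t\log\sum_i\lambda_ie^{-ta_i^\top d}=v^\top d-\frac t2\,d^\top\operatorname{Cov}_\lambda(a)\,d+O(|d|^3).
$$

The constant in the remainder depends only on $t$ and $L$. Since $Q\succ0$, this proves (19) on a small ball for large $S$.

Now let $0\ne d\in V_S(u)$, and let $\zeta$ be the common value of $v^\top d$ on $T_S(u)$. Then $\sum_ip_i\chi_ie^{-tg_i}(a_i^\top d-\zeta)=0$ for all admissible $\chi$. Hence

$$
a_i^\top d=\zeta\ \text{ whenever }g_i=0,\qquad \sum_{i:\,g_i>0}p_ie^{-tg_i}(a_i^\top d-\zeta)=0.
$$

Put $M_+=\sum_{g_i>0}p_ie^{-tg_i}$ and $M_0=\sum_{g_i=0}p_i$. Let $\lambda^0$ be the multiplier vector with $\chi_i=0$ whenever $g_i=0$, and put $\beta=\frac{1-\delta}2d^\top Qd>0$. Taylor expansion of the function $F$ from (3) gives

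$$
F\big(u+sd,\ q_S(u)+s\zeta-\beta s^2\big)=\varepsilon+ts^2\Big[\beta(M_++M_0)-\frac t2M_+\,d^\top\operatorname{Cov}_{\lambda^0}(a)\,d\Big]+O(|s|^3).
$$

By (22), on a small ball and for large $S$, the ratio $M_0/M_+$ is small and $t\operatorname{Cov}_{\lambda^0}(a)$ is close to $Q$. The bracket is then negative for all such $d$. The displayed point is therefore feasible for small $|s|$, which is (20). □
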